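# A SHARP LOW-DEGREE THRESHOLD FOR THE ONE-UNIT LINEAR INDEPENDENT COMPONENT ANALYSIS PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local convergence theorems for one-unit linear Independent Component Analysis (ICA) do not say how good the initial guess must be when there are many sources and limited data. This paper answers the question for low-degree polynomial algorithms. The model is square and noiseless. All $m$ sources share a fixed symmetric subexponential density, whose first nonzero cumulant beyond the variance has order $k$ and value $\kappa$. The initial guess has an isotropic random error and correlation about $\theta=m^{-\beta}$ with one source.

For $0<\beta<1/4$ we find a sharp threshold in the sample size, equal to $8m/(9\kappa^2\theta^4)$ when $k=4$. Below it, under uniformly random orthogonal mixing, polynomials of degree up to a small power of $m$ improve the correlation only by a bounded factor, which we compute exactly. At any constant factor above it, a polynomial-time algorithm extracts the source from orthogonally mixed data. For arbitrary invertible mixing, non-whitened FastICA with a Hermite nonlinearity and fresh batches needs only a constant multiple of the threshold. For $1/4\le\beta<1/2$, the low-degree bound and a spectral algorithm meet at $m^{k/2+o(1)}$ samples.

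***Index Terms***— Independent component analysis (ICA), non-whitening, FastICA, sample complexity, low-degree polynomials.

## 1. INTRODUCTION

Linear ICA recovers independent non-Gaussian signals from unknown mixtures of them [1]. Its one-unit version asks for a single signal, and is usually solved by refining an initial guess with an iteration such as FastICA [2]. With high-dimensional problems in mind, Shen, Diepold and Hüper [3] studied this problem without whitening. They proved local quadratic convergence of non-whitened FastICA for exact expectations and proposed a conjugate gradient alternative. Their experiments with uniform sources show that the sample size matters. It remains to ask which initial guesses can be refined with $n$ samples in dimension $m$, and whether another algorithm could do much better than FastICA.

Auddy and Yuan [4] showed that, for sources with nonzero kurtosis, the statistically necessary sample size is linear in $m$, while their efficient estimators use about $m^2$ samples. The first step of FastICA from a random start is analyzed in [5]. Evidence for computational barriers is given in [4, 6, 7, 8]. To the best of our knowledge, these lower bounds rest on hiding non-Gaussian structure in a Gaussian background, and do not cover the basic example of $m$ uniform sources. For that example an argument by testing against Gaussian data cannot work. The squared norm of a white observation has variance $0.8m$ instead of $2m$, so a bounded number of samples suffices for the test.

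In this work we bound the estimation problem directly, for any fixed non-Gaussian symmetric subexponential density common to all sources. The algorithms considered are polynomials of degree at most a small power of $m$, a standard model of efficient estimation [9]. The mixing matrix is random orthogonal, so the bound holds even when perfect whitening is free. For a random initial guess of correlation $m^{-\beta}$, $0<\beta<1/2$, the lower bound and polynomial-time algorithms meet at the sample size
$$m^{\nu(\beta)+o(1)},\qquad \nu(\beta):=\min\{1+(2k-4)\beta,\ k/2\}.$$
For $\beta<1/4$ and orthogonal mixing they also agree in the leading constant.

Several ideas come from earlier work. Dual certificates for sharp low-degree bounds are due to Sohn and Wein [10], and the optimality of tree polynomials in spiked matrix models to Montanari and Wein [11]. Thresholds for an informative start appear in tensor PCA [12]. Our certificate is obtained by using correlations instead of couplings as coordinates, a classical device of statistical physics [13, 14]. What is new is its use to control all $m$ non-Gaussian sources at once.

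Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 gives the matching algorithms. Section 5 evaluates the threshold for two standard source laws.

## 2. PRELIMINARIES

We observe $n\le m^{O(1)}$ independent copies of
$$w=As,\tag{1}$$
where $A\in\mathbb R^{m\times m}$ is invertible. All limits are taken as $m\to\infty$.

**Assumption 1** *The sources $s_1,\dots,s_m$ are independent with a common non-Gaussian law $\mu$ that does not depend on $m$. This law has an even density and unit variance, and $\mathbb E|s_1|^j\le(\Lambda j)^j$ for some $\Lambda$ and all $j\ge1$.*

Such a law is determined by its moments. Hence there is a smallest $k>2$ whose cumulant $\kappa$ is nonzero, and $k$ is even. Moments of order less than $k$ have their Gaussian values, and the $k$-th moment differs from its Gaussian value by $\kappa$. Constants $C$ depend only on $\mu$ and may change from line to line.

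The correlation between $x^\top w$ and $s_1$ has absolute value $|e_1^\top A^\top x|/\|A^\top x\|$. An algorithm *extracts* $s_1$ if this value is $1-o(1)$ at its output. Besides the samples, it receives an initial guess $x_0$ with
$$A^\top x_0=z:=\lambda e_1+g,\qquad \lambda=\theta\sqrt m,\qquad \theta=m^{-\beta},\tag{2}$$
where $0<\beta<1/2$ is fixed and $g\sim N(0,I_m)$ is independent of everything else. This guess has correlation $(1+o(1))\theta$ with high probability. It also singles out the first source, so a method that finds all sources exactly can select the right one.

For the lower bound, let $A$ be Haar distributed on $O(m)$ and define
$$\rho_D^2:=\sup_X\frac{(\mathbb E\langle Ae_1,X\rangle)^2}{\mathbb E\|X\|^2}.\tag{3}$$
Here $X$ ranges over nonzero $\mathbb R^m$-valued polynomials of degree at most $D$ in the samples and $x_0$. The answer will be expressed through
$$\gamma:=\frac{\kappa^2\,n\,\theta^{2k-4}}{(k-1)!\,m},\qquad \gamma_c:=\frac{(k-2)^{k-2}}{(k-1)^{k-1}}.\tag{4}$$
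The number of $(k-1)$-ary plane trees with $V$ internal vertices is the Fuss–Catalan number $T_V=\frac1V\binom{(k-1)V}{V-1}$, with $T_0=1$. The series
$$q(\gamma):=\sum_{V\ge0}T_V\gamma^V\tag{5}$$
converges exactly when $\gamma\le\gamma_c$. Its sum is the smallest positive root of $q=1+\gamma q^{k-1}$, and $q(\gamma_c)=(k-1)/(k-2)$.

Let $\widehat{\mathbb E}$ denote a sample mean and put $\widehat C=\widehat{\mathbb E}[ww^\top]$. A step of non-whitened FastICA [2, 3] normalizes $x$ so that $x^\top\widehat Cx=1$ and then applies
$$x\mapsto\widehat C^{-1}\widehat{\mathbb E}[G'(x^\top w)w]-\widehat{\mathbb E}[G''(x^\top w)]\,x.\tag{6}$$
We take $G'=\mathrm{He}_{k-1}$, the monic Hermite polynomial. For $k=4$ this gives the usual kurtosis iteration.

Section 4 uses three standard inequalities.

- **(F1)** A polynomial $P$ of bounded degree in independent variables with laws $\mu$ or $N(0,1)$ satisfies $\mathbb EP^4=O((\mathbb EP^2)^2)$, uniformly in the number of variables [15, Section 3].
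- **(F2)** If $Z$ is a centered symmetric $d\times d$ random matrix with $\|Z\|\le R$ and $\|\mathbb EZ^2\|\le v$, the mean of $N$ independent copies has norm $O(\sqrt{v\log d/N}+R\log d/N)$ with probability at least $1-d^{-10}$ [16].
- **(F3)** If the matrices $B_i$ have dimensions at most $d$, and both $\sum B_iB_i^\top$ and $\sum B_i^\top B_i$ have bounded norm, then $\|\sum g_iB_i\|=O(\sqrt{\log d})$ with probability at least $1-d^{-10}$ [16].

We apply (F2) after truncating the sources at $\log^2m$. By Assumption 1, the resulting errors are smaller than every power of $1/m$.

## 3. LIMITS OF POLYNOMIAL ONE-UNIT LINEAR ICA ALGORITHMS

In this section we bound $\rho_D$ by a sum over graphs and show that trees dominate the sum.

### 3.1. A Dual Certificate

Let $z'\sim N(0,I_m)$ be independent of everything else. Let $R$ be the matrix whose columns, indexed by $*,0,1,\dots,n$, are $z'$, $z$ and the $n$ source vectors. For $X$ as in (3), put $P=\mathbb E[\langle Az',X\rangle\mid R]$. Then
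$$\mathbb E[z_1'P]=\mathbb E\langle Ae_1,X\rangle,\qquad \mathbb EP^2\le\mathbb E\|X\|^2.$$
The polynomial $P$ is invariant under $R\mapsto OR$ for $O\in O(m)$. By the first fundamental theorem of invariant theory, it is a polynomial of degree at most $D$ in $R^\top R$. By Cauchy–Schwarz, $\rho_D^2\le\mathbb EU^2$ for every random variable $U$ such that
$$\mathbb E[U\,P(R^\top R)]=\mathbb E[z_1'\,P(R^\top R)]\quad\text{whenever }\deg P\le D.\tag{7}$$

The rows $r^{(1)},\dots,r^{(m)}$ of $R$ are independent. Rows $2,\dots,m$ are copies of a vector $r$ with two standard Gaussian coordinates and $n$ coordinates of law $\mu$. Relative to this law, the first row has density $e^{\lambda r_0-\lambda^2/2}$.

For unordered pairs $ac$, including $a=c$, let $\chi_{ac}(r)=r_ar_c-\delta_{ac}$. These functions are centered and orthogonal. Their variances $v_{ac}$ equal one for $a\ne c$ and are positive constants for $a=c$. Define the formal power series
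$$\langle f\rangle:=\frac{\mathbb E[f(r)e^{t\cdot\chi(r)}]}{\mathbb E\,e^{t\cdot\chi(r)}},\qquad M_{ac}:=\langle\chi_{ac}\rangle=v_{ac}t_{ac}+O(t^2).$$
The map $t\mapsto M$ is formally invertible, so we can expand
$$\Psi:=\frac{\langle r_*e^{\lambda r_0}\rangle}{\langle e^{\lambda r_0}\rangle}=\sum_\alpha\psi_\alpha M^\alpha.\tag{8}$$

For a multi-index $\alpha$, list its pairs with multiplicity as $f_1,\dots,f_{|\alpha|}$. Let $U_\alpha$ be the average of $\prod_j\chi_{f_j}(r^{(i_j)})$ over distinct $i_1,\dots,i_{|\alpha|}\in\{2,\dots,m\}$. With $\mathcal E=\exp(\sum_it\cdot\chi(r^{(i)}))$, independence of the rows gives
$$\mathbb E[U_\alpha\mathcal E]=M^\alpha\,\mathbb E\mathcal E,\qquad \mathbb E[z_1'\mathcal E]=\Psi\,\mathbb E\mathcal E.$$
The sums $\sum_i\chi_{ac}(r^{(i)})$ are the entries of $R^\top R-mI$. Comparing coefficients up to order $D$ in $t$ therefore shows that $U=\sum_{|\alpha|\le D}\psi_\alpha U_\alpha$ satisfies (7). The $U_\alpha$ are orthogonal, and
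$$\mathbb EU_\alpha^2=\frac{\alpha!\,v^\alpha}{(m-1)(m-2)\cdots(m-|\alpha|)}.$$
We obtain the following bound.

**Lemma 1** *If $D^2=o(m)$, then*
$$\rho_D^2\le(1+o(1))\sum_{|\alpha|\le D}\psi_\alpha^2\,\alpha!\,v^\alpha\,m^{-|\alpha|}.\tag{9}$$

We next eliminate the two Gaussian coordinates. From now on $r$, $t$ and $\Sigma:=I+M$ refer only to the coordinates $1,\dots,n$. Put $F(J,t)=\log\mathbb E\exp(J\cdot r+t\cdot\chi(r))$ and
$$K(b,M):=F(J,t)-F(0,t)-\tfrac12J^\top\Sigma J,\qquad J=\Sigma^{-1}b,\quad t=t(M).\tag{10}$$
Since $F$ is even in $J$, the series $K$ is the part of $F$ of order at least four in $J$.

Under $\langle\cdot\rangle$, the pair $(r_*,r_0)$ is a linear function of $r$ plus an independent centered Gaussian vector. Second moments identify the linear parts as $M_{*\cdot}\Sigma^{-1}r$ and $M_{0\cdot}\Sigma^{-1}r$. Integrating out this pair leaves a quadratic tilt of $\mu^{\otimes n}$ with second moment matrix $\Sigma$, which must be the tilt in (10). Hence
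$$\log\langle e^{yr_*+\lambda r_0}\rangle=\tfrac12\langle(yr_*+\lambda r_0)^2\rangle+K(yM_{*\cdot}+\lambda M_{0\cdot},M).$$
Differentiating at $y=0$ gives
$$\Psi=\lambda M_{*0}+\sum_{a=1}^nM_{*a}\,\frac{\partial K}{\partial b_a}(\lambda M_{0\cdot},M).\tag{11}$$

### 3.2. Removing One Sample

Write $W=e^K$ and
$$K=\sum K_{\alpha,h}\frac{M^\alpha b^h}{\alpha!\,h!},\qquad W=\sum W_{\alpha,h}\frac{M^\alpha b^h}{\alpha!\,h!}.$$
We view $(\alpha,h)$ as a *diagram*: a multigraph $\alpha$ on sample indices, with $h_a$ legs attached at $a$. The degree $d_a$ counts legs and edge ends at $a$, so a loop counts twice. Only indices with $d_a>0$ are vertices. If $M$ is block diagonal, the tilted law is a product and $K$ is additive over the blocks. Therefore $K_{\alpha,h}=0$ for disconnected diagrams.

Fix $a$, and let primes refer to the system without coordinate $a$. Put $u=t_{aa}$ and $\tau=(t_{ac})_{c\ne a}$. Assign degree one to $J_a$ and the entries of $\tau$, degree two to $u$, and degree zero to the other entries of $(J,t)$. As series in $(b,M)$, the quantities $J_a,\tau,u$ have no terms with $d_a=0$, by the product property. Also $u$ has no terms with $d_a=1$, by the symmetry $r_a\mapsto-r_a$. Thus a term of degree $j$ in $(J,t)$ produces only monomials with $d_a\ge j$.

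We compute modulo terms of degree greater than $k$. Set $L=J_a+\tau\cdot r'$. The moments of $\mu$ give
$$\log\mathbb E_{r_a}e^{ur_a^2+Lr_a}\equiv-\tfrac12\log(1-2u)+\frac{L^2}{2(1-2u)}+\kappa\Pi,\qquad \Pi:=\sum_{j=0}^{k/2}\frac{u^jL^{k-2j}}{j!\,(k-2j)!}.$$
The term in $L^2$ changes $J'$ to $\widetilde J=J'+J_a\tau/(1-2u)$. It also changes the quadratic tilt of $r'$ to some $\widetilde t$, whose second moment matrix we call $\widetilde\Sigma$. Apart from terms free of $J$,
$$F(J,t)\equiv\frac{J_a^2}{2(1-2u)}+F'(\widetilde J,\widetilde t)+\kappa\langle\Pi\rangle',\tag{12}$$
where $\langle\cdot\rangle'$ is expectation over $r'$ under the tilt $(J',t')$.

Let $Q$ be the part of $\langle\Pi\rangle'$ that is quadratic in $J$. The quadratic part of (12) reads
$$\tfrac12J^\top\Sigma J\equiv\frac{J_a^2}{2(1-2u)}+\tfrac12\widetilde J^\top\widetilde\Sigma\widetilde J+\kappa Q.\tag{13}$$
Let $b'$ and $\Sigma'$ be the blocks of $b$ and $\Sigma$ without index $a$. Differentiating (13) in $J'$ yields
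$$b'\equiv\widetilde\Sigma\widetilde J+\kappa\nabla_{J'}Q,\qquad \Sigma'\equiv\widetilde\Sigma+\kappa\nabla_{J'}^2Q.$$
Both corrections have degree $k$ and contain $J_a$ at most linearly. The part of $F'(\widetilde J,\widetilde t)$ of order at least four in $J$ is $K'(\widetilde\Sigma\widetilde J,\widetilde\Sigma-I)$. It thus equals $K'(b',\Sigma'-I)$ up to monomials with $d_a=k$ and $h_a\le1$.

Since $\Pi$ already has degree $k$, it can be evaluated to leading degree. From (13) and $b=\Sigma J$, the leading terms are
$$\tau=\Sigma'^{-1}M_{\cdot a},\qquad J'=\Sigma'^{-1}b',\qquad J_a=b_a-\tau\cdot b'.$$
So $L=b_a+Y$ with $Y=\tau\cdot(r'-b')$. With $\mathcal D=\sum_{c\ne a}M_{ac}\,\partial/\partial b_c$, definition (10) gives
$$\langle Y\rangle'=\mathcal DK',\qquad \langle Y^2\rangle'=\tau^\top\Sigma'\tau+\mathcal D^2K'+(\mathcal DK')^2.$$
The terms of $\langle\Pi\rangle'$ with $h_a\ge k-2$ are therefore
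$$\frac{b_a^k}{k!}+\frac{b_a^{k-1}}{(k-1)!}\mathcal DK'+\frac{b_a^{k-2}}{2(k-2)!}\Big(\mathcal D^2K'+(\mathcal DK')^2+2u+\tau^\top\Sigma'\tau\Big).$$
Consider the contribution of $2u+\tau^\top\Sigma'\tau$. If $k=4$, it is quadratic in $b$ and does not enter $K$. If $k\ge6$, differentiating (13) twice in $J_a$ gives $2u+\tau^\top\Sigma'\tau=M_{aa}$ to leading degree, so it only affects diagrams with a loop at $a$.

Now discard all monomials with $d_a>k$, and those with $d_a=k$ that have a loop at $a$ or have $h_a<k-2$. They span an ideal. Modulo this ideal, exponentiation gives
$$W\equiv W'+\kappa\sum_{j=0}^2\frac{b_a^{k-j}\,\mathcal D^jW'}{(k-j)!\,j!}.$$
Call a vertex *removable* if it has degree $k$, no loop, and at most two incident edges. Reading off coefficients proves the following.

**Lemma 2** *If a diagram has a vertex of degree less than $k$, then $K_{\alpha,h}=W_{\alpha,h}=0$. If $(\alpha',h')$ is obtained by deleting a removable vertex with its legs, and turning its edges into legs at their other ends, then $W_{\alpha,h}=\kappa W_{\alpha',h'}$.*

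### 3.3. Size of the Coefficients

We first show that a diagram with $N\ge1$ edges and legs in total satisfies
$$|W_{\alpha,h}|\le(CN)^{CN}.\tag{14}$$
We may restrict to its at most $2N$ vertices, so there are $O(N^2)$ variables. We may also replace $e^F$ by its Taylor polynomial $Z$ of order $N+1$, since this does not change $W_{\alpha,h}$. By Hölder's inequality and Assumption 1, derivatives of $Z$ of order $j$ at zero are at most $(CN)^{2j}$. Hence $|Z-1|\le1/2$ on a complex polydisc of radius $(CN)^{-4}$.

On half of that polydisc, Cauchy's estimates bound the first three derivatives of $\log Z$ by $(CN)^C$. The map $t\mapsto M$ has derivative $\mathrm{diag}(v_{ac})$ at zero. By the contraction principle it has an analytic inverse on a polydisc of radius $(CN)^{-C}$. The function $W$ formed from $Z$ is then analytic and bounded by a constant on a polydisc of radius $(CN)^{-C}$. Cauchy's estimate gives (14).

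Next consider a connected diagram with $V$ vertices, all of degree at least $k$. Put
$$\Delta:=\sum_a(d_a-k),\qquad \ell:=|\alpha|-V+1,\qquad \omega:=\Delta+\ell.$$
Delete removable vertices until none is left, and call the result the *core*. Deletion does not change the degrees of the remaining vertices. Each core vertex has degree greater than $k$, or a loop, or at least three edge ends.

There are at most $\Delta$ vertices of the first kind and at most $\ell$ of the second. Summed over the core, the number of edge ends minus two is at most $2\ell$. Only vertices of the first kind contribute negatively, each by at most two. So there are at most $2\ell+2\Delta$ vertices of the third kind. The core thus has at most $3\omega$ vertices and at most $(3k+1)\omega$ edges and legs.

Label all edges and legs. Since $K=\log W$,
$$K_{\alpha,h}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}W_B,\tag{15}$$
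where $\pi$ runs over partitions of the labelled edges and legs. By Lemma 2, a nonzero term keeps everything incident to a vertex of degree $k$ in one block. If $\Delta=0$, connectedness leaves only the trivial partition. Otherwise these constraints group the edges and legs into classes, each of which touches a vertex of degree greater than $k$. There are at most $(k+1)\Delta$ classes, so the weights $(|\pi|-1)!$ of the nonzero terms sum to at most $(C\Delta)^{C\Delta}$.

In each nonzero term, perform the deletions that lead to the core. Each takes place within one block and gives a factor $\kappa$. Applying (14) to what remains, we conclude as follows.

**Lemma 3** *For a connected diagram with all degrees at least $k$, we have $K_{\alpha,h}=\kappa^V$ if $\omega=0$, and $|K_{\alpha,h}|\le|\kappa|^V(C\omega)^{C\omega}$ otherwise.*

### 3.4. Summation over Diagrams

Insert (11) into (9). The term $\lambda M_{*0}$ contributes $\theta^2$. Every other term is indexed by a multigraph $\alpha$, a root $a$, and legs $h$, and contributes
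$$\frac{K_{\alpha,h+e_a}^2\,v^\alpha}{\alpha!\,h!}\;\theta^{2|h|}\,m^{-|\alpha|-1}.$$
Let $V,\Delta,\ell$ and the degrees refer to the diagram $(\alpha,h+e_a)$. All of them are $O(D)$. We have $v^\alpha\le C^\ell$ and $|\alpha|+1=V+\ell$. Summing the degrees gives $|h|=(k-2)V+1+\Delta-2\ell$. Hence
$$\theta^{2|h|}m^{-|\alpha|-1}=\theta^2\Big(\frac{\theta^{2k-4}}m\Big)^V\theta^{2\Delta}(m\theta^4)^{-\ell}.\tag{16}$$

Fix $\Delta$, $\ell$ and a vertex set of size $V$. A term is determined by its degrees, a spanning tree with the same root, and $\ell$ further edges. There are at most $V^\Delta$ choices of degrees and $V^{2\ell}$ choices of further edges. If vertex $c$ has $y_c$ children in the tree, then
$$\frac1{h!}\le\frac{(2D)^{2\ell}}{\prod_c(d_c-1-y_c)!}.$$
There are $(V-1)!/\prod_cy_c!$ rooted labelled trees with given child numbers. By Vandermonde's identity,
$$\sum_{|y|=V-1}\frac{(V-1)!}{\prod_cy_c!\,(d_c-1-y_c)!}=\frac{(V-1)!}{\prod_c(d_c-1)!}\binom{(k-1)V+\Delta}{V-1}\le\frac{2^\Delta\,V!\,T_V}{((k-1)!)^V}.$$
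There are at most $n^V/V!$ vertex sets. Combining these counts with Lemma 3 and (16) gives
$$\rho_D^2\le(1+o(1))\,\theta^2\sum_{V\ge0}T_V\gamma^V\sum_{\Delta,\ell\ge0}\big((CD)^C\theta^2\big)^\Delta\Big(\frac{(CD)^C}{m\theta^4}\Big)^\ell.$$
If $0<\beta<1/4$ and $D$ is at most a small power of $m$, the last sum is $1+o(1)$. This proves the main lower bound.

**Theorem 1** *Let Assumption 1 hold, let $A$ be Haar distributed on $O(m)$, and let $x_0$ satisfy (2) with $0<\beta<1/4$. There is $c_0=c_0(\mu,\beta)>0$ such that, for $\gamma\le\gamma_c$ and $D\le m^{c_0}$,*
$$\rho_D^2\le(1+o(1))\,q(\gamma)\,\theta^2\le\Big(\frac{k-1}{k-2}+o(1)\Big)\theta^2.$$

A guess with a smaller $\theta$ can be simulated by scaling $x_0$ and adding Gaussian noise. Averaging a polynomial over that noise preserves the numerator of (3), and increases neither its degree nor the denominator. So $\rho_D$ is nondecreasing in $\theta$. If $n\le m^{\nu(\beta)-\varepsilon}$, choose $\beta'<\min\{\beta,1/4\}$ close enough to this minimum that the corresponding $\gamma$ tends to zero. Theorem 1 for $\beta'$ gives the following.

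**Corollary 1** *Let Assumption 1 hold, let $A$ be Haar distributed on $O(m)$, and fix $0<\beta<1/2$ and $\varepsilon>0$. There is $c_0>0$ such that $\rho_D\to0$ whenever $n\le m^{\nu(\beta)-\varepsilon}$ and $D\le m^{c_0}$.*

**Remark 1** These are unconditional statements about polynomials under criterion (3). For general polynomial-time algorithms, including iterations with line searches, they are evidence of hardness and not a proof of it. Lattice methods overcome low-degree barriers in some models with discrete sources [17], which Assumption 1 excludes.

## 4. ONE-UNIT LINEAR ICA ALGORITHMS AT THE THRESHOLD

In this section we show that the constant in Theorem 1 and the exponent in Corollary 1 are attained.

### 4.1. A Tree Polynomial

Let $A$ be orthogonal, let $\beta<1/4$, and let $\gamma$ converge to a positive limit. The construction is orthogonally equivariant, so we take $A=I$.

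Let $\mathcal H_j(s)$ be the symmetric Hermite tensor of order $j$. An entry in which index $i$ occurs $j_i$ times equals $\prod_i\mathrm{He}_{j_i}(s_i)$. Then
$$\mathcal H_k(s)=\kappa\sum_ie_i^{\otimes k}+\Xi,\qquad \mathbb E\,\Xi=0.\tag{17}$$
Entries of $\Xi$ with different index sets are uncorrelated, so its covariance operator has bounded norm. The same holds for $\mathcal H_j(s)$ with $0<j<k$, which is centered. On entries with distinct indices, the covariance is the same as for Gaussian $s$.

Set $\eta=\gamma/(\kappa\lambda^{k-2})$. Given a $(k-1)$-ary plane tree $\mathcal T$, place $z$ at its leaves and distinct samples at its internal vertices. Each internal vertex contracts $\eta\mathcal H_k$ of its sample with the vectors from its children. Let $X_{\mathcal T}$ be the output at the root, averaged over all choices of distinct samples. For fixed $V_0$, let $X$ be the sum of $X_{\mathcal T}$ over trees with at most $V_0$ internal vertices, and put $q_0=\sum_{V\le V_0}T_V\gamma^V$. Implied constants below may depend on $V_0$ and $\gamma$.

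Expand by (17), and consider a term in which $j$ vertices carry $\Xi$. Given $z$, it is an average of a multilinear form in $j$ independent centered tensors. Its second moment is $O((\eta^2/n)^j)$ times the squared Frobenius norm of the tensor left by deleting these vertices. That tensor is a product of $1+(k-1)j$ pieces.

A piece with $V'$ internal vertices and $h'$ leaves is diagonal, with entries $(\eta\kappa)^{V'}z_i^{h'}$, and $h'\le(k-2)V'+1$. If $V'=0$, it is the identity matrix or $z$, and has squared norm $(1+o(1))m$. Otherwise its squared norm is $O(\lambda^2+m/\lambda^4)=o(m)$. These estimates hold in every fixed moment. Moreover,
$$\eta^2m^{k-1}/n=\gamma/(k-1)!.\tag{18}$$
So the term has second moment $o(m)$ unless every internal vertex carries $\Xi$.

For the first coordinate, suppose $j\ge1$. The piece containing the output then has $h'\le(k-2)V'$. With the output index fixed to one, its squared norm is $O(1)$, and so is the second moment of the term. The term with $j=0$ has first coordinate $\gamma^Vz_1(z_1/\lambda)^{(k-2)V}$. Hence
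$$X_1/\lambda-q_0\to0\quad\text{in }L^2.\tag{19}$$

It remains to evaluate the terms in which all $V$ internal vertices carry $\Xi$. Terms with different $V$ are orthogonal. The $k$ edges at a vertex lie in different pieces, and no index carries more than an $o(1)$ fraction of the squared norm of a piece. Repeated indices at a vertex are therefore negligible, and we may use the Gaussian covariance.

The inner product for two trees is then $(1+o(1))(\eta^2/n)^V$ times a sum over matchings of their vertices and of the $k$ slots at each vertex. A matching produces $(k-2)V+1$ paths between leaves, each giving $\|z\|^2$, and at most $V$ closed loops, each giving $m$. It produces $V$ loops exactly when it is an isomorphism of rooted trees. Each plane tree has $((k-1)!)^V$ isomorphisms onto plane trees in total. With (18), this gives
$$\mathbb E\|X\|^2=(q_0+o(1))\,m.\tag{20}$$
Thus the ratio in (3) equals $(q_0+o(1))\theta^2$. Since $V_0$ is arbitrary, Theorem 1 is sharp.

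**Theorem 2** *In the model of Theorem 1, let $D\to\infty$ with $D\le m^{c_0}$, and let $\gamma\to\gamma_\infty\in(0,\infty)$. Then $\rho_D^2/\theta^2$ tends to $q(\gamma_\infty)$ if $\gamma_\infty<\gamma_c$, and to infinity if $\gamma_\infty>\gamma_c$.*

### 4.2. The Non-Whitened FastICA Algorithm

The map (6) is equivariant under all invertible changes of coordinates. So we may take $A=I$ whatever its conditioning. For the current unit iterate $u$, put $p=|u_1|$ and $\varrho=\max_{i>1}|u_i|/p$. Suppose that the start is independent of the samples, and that initially
$$p\ge p_0,\qquad \varrho=o(1),\qquad \Gamma:=np_0^{2k-4}/m\ge1,\tag{21}$$
where $p_0$ is a constant multiple of $\theta$. Perform steps $j=0,\dots,\lceil\log_4(1/p_0)\rceil$, using a fresh batch of $N_j=\lfloor n/2^{j+1}\rfloor$ samples in step $j$. Then
$$\sigma_j:=\sqrt{m/N_j}\le2^{1+j/2}p_0^{k-2}\,\Gamma^{-1/2}\le Cp_0^{7/4}.$$

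Fix a small $\varepsilon>0$. Each moment of $u^\top s$ is bounded uniformly in $u$. By Markov's inequality for high moments and by (F2), the following holds in all steps with probability $1-o(1)$. The sample means of $(u^\top s)^l$ and $(u^\top s)^ls_i$, for $l<k$, are within $m^\varepsilon N_j^{-1/2}$ of their expectations, and $\|\widehat C-I\|\le m^\varepsilon\sigma_j$.

The moments of $\mu$ give
$$\mathbb E[G'(u^\top s)s_i]=\kappa u_i^{k-1},\qquad \mathbb E\,G''(u^\top s)=0.$$
The new iterate is therefore proportional to $\widehat C^{-1}y$, where
$$y_i=\kappa u_i^{k-1}+\zeta_i,\qquad \|\zeta\|_\infty\le Cm^{\varepsilon-1/2}\sigma_j.$$
Here $\zeta$ is a centered sample mean with expected squared norm at most $C\sigma_j^2$, plus an error of norm $O(m^\varepsilon N_j^{-1/2})$ from the normalization and the $G''$ term.

Assume inductively that $p\ge\min\{4^jp_0,1/2\}$ and $\varrho=o(1)$. Then $\sigma_j\le Cp^{k-2}$. For small enough $\varepsilon$, we get $\|\zeta\|_\infty\le m^{-\varepsilon}p^{k-1}$ and $\|\widehat C-I\|\le m^{-\varepsilon}p_0$. By Chebyshev's inequality, $\|\zeta\|\le|\kappa|p^{k-2}/20$ except with probability $C\sigma_j^2/p^{2k-4}$. These probabilities sum to at most $C/\Gamma+o(1)$. Outside the exceptional events,
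$$\frac{\|(y_i)_{i>1}\|}{|y_1|}\le(1+o(1))\frac{|\kappa|(\varrho p)^{k-2}+\|\zeta\|}{|\kappa|p^{k-1}}\le\frac1{10p}.\tag{22}$$
Hence $|y_1|/\|y\|\ge\min\{6p,3/4\}$. Multiplication by $\widehat C^{-1}$ moves the normalized vector by $O(m^{-\varepsilon}p_0)$. The new values satisfy
$$p_{\rm new}\ge\min\{4p,1/2\},\qquad \varrho_{\rm new}\le2\varrho^3+Cm^{-\varepsilon},$$
which continues the induction. In the last step $p\ge1/2$ and $\|\zeta\|=o(1)$, so the left side of (22) is $o(1)$. Thus (21) leads to extraction with probability at least $1-C/\Gamma-o(1)$.

The guess $x_0$ meets the first two conditions of (21) with $p_0=\theta/2$, with probability $1-o(1)$. In that case $\Gamma$ is a constant multiple of $\gamma$.

To reach the exact threshold, let $A$ be orthogonal, $\beta<1/4$ and $\gamma\to\gamma_\infty>\gamma_c$. Reserve a small fixed fraction of the samples, so that the rest is still above the threshold, and compute the tree polynomial $X$ from the rest. Then $q_0$ can be made arbitrarily large by the choice of $V_0$. By (19), (20) and Markov's inequality, for any fixed $\delta>0$,
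$$|X_1|/\|X\|\ge p_0:=\tfrac12\theta\sqrt{\delta q_0}$$
with probability at least $1-\delta/2-o(1)$. Exchangeability and (20) give $\mathbb EX_i^2=O(1)$ for $i>1$. So (F1) gives $\mathbb E\sum_{i>1}X_i^4=O(m)=o(\lambda^4)$, and $\varrho=o(1)$ in probability. For large $V_0$, the reserved samples satisfy (21) with $C/\Gamma\le\delta/2$. We have proved the following.

**Theorem 3** *Let Assumption 1 and (2) hold.*

*(a) For every invertible $A$ and $0<\beta<1/2$, non-whitened FastICA with $G'=\mathrm{He}_{k-1}$ and the fresh batches above, started at $x_0$, extracts $s_1$ in $O(\log m)$ steps with probability at least $1-C/\gamma-o(1)$.*

*(b) If $A$ is orthogonal, $0<\beta<1/4$ and $\gamma\to\gamma_\infty\in(\gamma_c,\infty)$, then for every $\delta>0$ a polynomial-time algorithm extracts $s_1$ with probability at least $1-\delta-o(1)$. The exponent of its running time depends on $\mu$, $\gamma_\infty$ and $\delta$.*

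### 4.3. A Spectral Algorithm

Finally, let $n\ge m^{k/2+\varepsilon}$ and let $A$ be any invertible matrix. We adapt the flattening and random contraction method of Schramm and Steurer [18]. Put $l=k/2$.

Whiten with the first half of the samples, and let $S$ be the sample second moment matrix of their sources. Since $n\gg m^2$, we have $\|S-I\|_F=o(1)$ in probability. Up to an orthogonal matrix, under which the method is equivariant, the other samples become $Bs$ with $B=S^{-1/2}$. The guess becomes $x=S^{1/2}z$. The Hermite generating function gives
$$\mathcal H_k(Bs)=B^{\otimes k}\sum_{j=0}^l\frac{k!}{2^jj!\,(k-2j)!}\,\mathrm{Sym}\big((I-S)^{\otimes j}\otimes\mathcal H_{k-2j}(s)\big).$$

Flatten this tensor to an $m^l\times m^l$ matrix and condition on $S$. By (17), its mean is $\kappa P+o(1)$ in operator norm, where $P$ projects onto the span of the $e_i^{\otimes l}$. Its covariance operator is bounded, so its matrix variance is $O(m^l)$. After truncation its norm is at most $m^{l+o(1)}$. By (F2), its sample mean divided by $\kappa$ is $P+o(1)$. The spectral projector $\widehat P$ of this matrix for eigenvalues above $1/2$ therefore has rank $m$, and $\|\widehat P-P\|=o(1)$.

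Define
$$L_y:=(y^\top\otimes I)\widehat P,\qquad Q:=\sum_iL_{e_i}L_{e_i}^\top,\qquad N:=(I+Q)^{-1/2}.$$
Since $\sum_iL_{e_i}^\top L_{e_i}=\widehat P$ and $NQN\preceq I$, (F3) gives $\|NL_{S^{1/2}g}\|=O(\sqrt{\log m})=o(\lambda)$. Consequently
$$\lambda^{-1}NL_x=\big(Ne_1^{\otimes(l-1)}\big)\big(e_1^{\otimes l}\big)^\top+o(1).$$
The numbers $Q_i=\langle e_i^{\otimes(l-1)},Qe_i^{\otimes(l-1)}\rangle$ are exchangeable and sum to at most $\operatorname{tr}Q=m$. So $Q_1$ is bounded in probability. By Jensen's inequality, $\|Ne_1^{\otimes(l-1)}\|^2\ge1/(1+Q_1)$.

The top right singular vector of $NL_x$ is thus $\pm e_1^{\otimes l}+o(1)$. Reshaped to an $m\times m^{l-1}$ matrix, it has top left singular vector $\pm e_1+o(1)$, which demixes the whitened data. This proves the last result.

**Theorem 4** *Let Assumption 1 and (2) hold with $0<\beta<1/2$, and let $A$ be invertible. If $n\ge m^{k/2+\varepsilon}$ for a fixed $\varepsilon>0$, a polynomial-time algorithm extracts $s_1$ with probability $1-o(1)$.*

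**Remark 2** Theorems 3(a) and 4 match the exponent $\nu(\beta)$ of Corollary 1 for every invertible mixing matrix. For $\beta<1/4$, non-whitened FastICA is within a constant factor of the low-degree threshold for perfectly white data. We do not prove that the exact constant $\gamma_c$ is attainable when the covariance is unknown.

## 5. NUMERICAL EXAMPLES

The following values come from the formulas above, not from simulation. For sources with nonzero kurtosis, $k=4$ and $\gamma_c=4/27$. For $0<\beta<1/4$ the threshold is
$$n_c=\frac{8m}{9\kappa^2\theta^4}.$$
The uniform sources used in [3] have $\kappa=-6/5$, so $n_c=\frac{50}{81}\,m\theta^{-4}$. Laplace sources have $\kappa=3$, so $n_c=\frac{8}{81}\,m\theta^{-4}$. In both cases, with at most $n_c$ samples, low-degree polynomials asymptotically improve the initial correlation by a factor of at most $\sqrt{3/2}\approx1.22$.

Conversely, if $n=m^a$ with $1<a<2$, the critical initial correlation is $\big(8m/(9\kappa^2n)\big)^{1/4}$. For $a>2$, Theorem 4 applies to every guess (2) with $0<\beta<1/2$.
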